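# Guided structure learning of DAGs from a misspecified ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

A known topological ordering reduces the cost of learning a Directed Acyclic Graph (DAG) on $p$ variables from exponentially many conditional independence tests to $\binom p2$. We determine how much of this gain survives when the ordering is wrong or incomplete. If at most $k$ edges point against the ordering, the optimal number of tests is $p^2\exp\{\pi\sqrt{2k/3}+O(\log k)\}$. For every partial order, with or without errors, we find the optimum up to a factor polynomial in $p$. If the direction of each true edge is reported independently, and correctly with probability only $0.51$, then $p^{5+o(1)}$ tests suffice. One algorithm attains all three bounds. It requires faithfulness, but neither sparsity nor a parametric family, and it is consistent for count data without tail conditions.

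## 1 Introduction

Pathway databases say a great deal about which gene acts before which. Nguyen et al. (2022) turn this knowledge into a topological ordering and use it to cut down the conditional independence tests needed to learn a DAG from counts. Their guarantee requires a complete and correct ordering. They observe that such knowledge is imprecise, and they leave misspecified and partial orderings as open problems.

The two extremes are understood. With a correct ordering, one test per pair is enough. With no ordering, the PC algorithm (Spirtes et al., 1993) uses a number of tests exponential in the degree. Mokhtarian et al. (2021) use $O(p^2+pd^22^d)$ tests, where $d$ is the largest in-degree. Franquesa Monés et al. (2026) use $p^{O(s)}$ tests and prove that $2^{\Omega(s)}$ are necessary, where $s$ is the size of the largest undirected clique of the essential graph. In the worst case all these bounds are exponential in $p$. We know of no earlier polynomial bound for arbitrary DAGs, even when the ordering is wrong about a single edge.

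Imperfect knowledge has been studied in other settings. Choo et al. (2023) use advice to save interventions, and Scutari et al. (2026) analyse Bayesian priors centred on an erroneous DAG. Closest to our problem, Grüttemeier et al. (2021) optimize a score over all orderings within $r$ adjacent swaps of a given one, in time $2^{O(\sqrt r\log r)}$ times a polynomial in the input size. However, few wrong edges do not mean few swaps. The path
$$p/2+1\to\cdots\to p\to1\to\cdots\to p/2$$
contradicts the ordering $1,\dots,p$ in one edge, yet its only topological ordering is $p^2/4$ swaps away.

In this work, we settle the number of tests needed in both open cases. Polynomially many tests tolerate $O(\log^2p)$ wrong edges in the worst case, and no more. When errors are independent, they tolerate any fixed error probability below one half.

Our algorithm, Or-Sweep, eliminates variables one at a time using Markov blankets, a scheme due to Mokhtarian et al. (2021). Their elimination criterion searches all subsets of the blanket. The new ingredient is that only subsets of one special form matter, and an unreliable guide can locate them.

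Section 2 fixes notation and Section 3 presents the algorithm. Section 4 states the guarantees, and Section 5 contains some remarks. All proofs are in the Appendix.

## 2 Background on DAG models and guides

Let $G$ be a DAG on a set $V$ of $p$ nodes, indexing a random vector $\mathbf X$. We write $pa(v)$ and $ch(v)$ for the parents and children of $v$, and $G[W]$ for the subgraph induced by $W$. A *sink* is a node without children. We write $a\perp b\mid S$ if $S$ d-separates $a$ and $b$. Two DAGs are *equivalent* if they have the same d-separations. We use three standard facts.

- **(F1)** Two DAGs are equivalent if and only if they have the same skeleton and v-structures (Verma and Pearl, 1990).
- **(F2)** An edge $u\to v$ is *covered* if $pa(v)=pa(u)\cup\{u\}$. Reversing a covered edge gives an equivalent DAG (Chickering, 1995).
- **(F3)** We have $a\perp b\mid S$ if and only if $S$ separates $a$ and $b$ in the moral graph of the smallest ancestral set containing $S\cup\{a,b\}$. Separation in the moral graph of a larger ancestral set is sufficient (Lauritzen, 1996).

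By (F3), the nodes that are d-connected to $v$ given all other nodes are its parents, its children and the other parents of its children. Together with $v$, they form the *closed blanket* of $v$.

Except in Section 4.4, a *guide* is a total or partial order on $V$. An edge $u\to v$ is *backward* if the guide puts $v$ before $u$. This notion of error does not depend on a choice among the topological orderings of $G$.

## 3 The Or-Sweep algorithm

We need three definitions.

- A node $v$ is *removable* if reversing all edges out of $v$ gives an equivalent DAG. Every sink is removable.
- A set $A$ is *full* if there are no distinct $a,b\in A$ with $a\perp b\mid A\setminus\{a,b\}$.
- A subset $B$ of $F$ is a *tail* of $F$ if it can be listed as $z_1,\dots,z_b$ so that every node of $F\setminus\{z_1,\dots,z_i\}$ is a parent of $z_i$, for each $i$. The empty set is a tail.

**Proposition 1.** *Let $G$ be a DAG on $W$, and let $F$ be the closed blanket of $v\in W$.*

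*(a) If $v$ is removable, every $A$ with $v\in A\subseteq F$ is full. Moreover, $G$ is equivalent to the DAG obtained from $G[W\setminus\{v\}]$ by adding $v$ as a sink with parents $F\setminus\{v\}$.*

*(b) If $v$ is not removable, there is a tail $B\subseteq ch(v)$ of $F$ such that $A=F\setminus B$ is not full. More precisely, one of the following holds.*

1. *$v\perp a\mid A\setminus\{v,a\}$ for some $a\in A\setminus\{v\}$.*
2. *Some $z\in A$ has a non-parent in $A\setminus\{z\}$, and $z\perp a\mid A\setminus\{z,a\}$ for every such non-parent $a$.*

Every node of $F\setminus B$ is joined to every node of a tail $B$ by a true edge. Therefore each pair across this split that the guide puts in the wrong order is a backward edge. A guide with few backward edges leaves few candidates for $B$, however far it is from a topological ordering.

**Algorithm 1 (Or-Sweep).**

1. Set $W=V$.
2. Repeat the following *sweep* until $W$ is empty, at most $p$ times. Visit the nodes of $W$ from last to first in the guide, or in any fixed order if the guide is not a total order. At node $v$:
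   - (i) Let $F$ consist of $v$ and all $u\in W\setminus\{v\}$ found dependent on $v$ given $W\setminus\{u,v\}$.
   - (ii) Use the guide to form a list of subsets $B\subseteq F\setminus\{v\}$.
   - (iii) If $F\setminus B$ is found full for every listed $B$, set $\widehat{pa}(v)=F\setminus\{v\}$ and delete $v$ from $W$.
3. Return the DAG with parent sets $\widehat{pa}(v)$, or report failure if $W$ is not empty.

The list depends on what is assumed about the guide. Suppose that the guide is a total order and that $k$ bounds the number of backward edges. An *inversion* of $B$ is a pair $b\in B$, $a\in F\setminus B$ with $b$ before $a$. We list all $B$ with at most $2k$ elements and at most $k$ inversions, and we use two shortcuts.

- **(S1)** If more than $k$ members of $F$ come after $v$, keep $v$ without further tests.
- **(S2)** In step (iii), test only pairs that contain $v$ or one of the last $k+1$ members of $F\setminus B$.

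## 4 Statistical guarantees

### 4.1 Assumptions

**Assumption 1.** The distribution of $\mathbf X$ is Markov and faithful to $G$, and all its coordinates are observed.

**Assumption 2.** Every conditional independence test returns the correct answer.

Assumption 1 is the perfect map condition of Nguyen et al. (2022). Assumption 2 is the usual convention for counting tests, and it is removed in Section 4.5.

For a class $\mathcal G$ of DAGs, let $Q(\mathcal G)$ be the smallest worst-case number of tests of any algorithm that, for each $G\in\mathcal G$, returns an equivalent DAG with probability at least $2/3$. The algorithm may be adaptive and randomized.

### 4.2 Misspecified orderings

Let $\mathrm{part}(k)$ be the number of partitions of the integer $k$, with $\mathrm{part}(0)=1$.

**Theorem 1.** *Assume 1–2. Fix a total order, and let $\mathcal G_k$ be the class of all DAGs with at most $k$ backward edges. For every $G\in\mathcal G_k$, Or-Sweep returns a DAG equivalent to $G$ after at most*
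$$5(k+1)^4\,p^2\,\mathrm{part}(k)$$
*tests. Conversely, if $p\ge6(k+1)$, then $Q(\mathcal G_k)\ge p^2\,\mathrm{part}(k)/36$.*

Hardy and Ramanujan (1918) proved that $\mathrm{part}(k)\sim e^{\pi\sqrt{2k/3}}/(4\sqrt3\,k)$. Hence, uniformly over $p\ge6(k+1)$,
$$Q(\mathcal G_k)=p^2\exp\Big\{\pi\sqrt{2k/3}+O\big(\log(k+2)\big)\Big\}.$$
A bounded number of wrong edges therefore costs only a constant factor over a correct ordering. The cost is polynomial exactly when $k=O(\log^2p)$. The running time obeys the same bound, up to a factor polynomial in $p$.

### 4.3 Partial orderings and other error budgets

Let the guide be any partial order. Let $\mathcal E$ be a nonempty family of sets of directed edges, closed under taking subsets. It describes the errors to be tolerated. Let $\mathcal G$ be the class of DAGs whose set of backward edges belongs to $\mathcal E$.

Call $B\subseteq F$ *admissible* if the backward edges among $\{a\to b:a\in F\setminus B,\ b\in B\}$ form a member of $\mathcal E$. Let $\nu$ be the largest number of admissible subsets of any $F\subseteq V$.

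**Theorem 2.** *Assume 1–2. For every partial order and every $\mathcal E$,*
$$(\nu-p-1)/3\le Q(\mathcal G)\le p^4\nu .$$
*Or-Sweep attains the upper bound by listing the admissible sets that do not contain $v$.*

For a partial order without errors, $\nu$ is the number of its down-sets. For a total order with at most $r\le p/2$ backward edges at each node, $\binom{2r}{r}\le\nu\le(p+1)\binom{2r}{r}$. Thus polynomially many tests tolerate $O(\log p)$ wrong edges at every node simultaneously, and no more.

### 4.4 Guides that are slightly better than chance

Statements collected from many sources need not form an order at all. We encode them in a skew-symmetric matrix $T$. The entry $T(v,u)$ is $1$ if $u$ is said to precede $v$, it is $-1$ if the opposite is said, and it is $0$ if nothing is said.

**Assumption 3.** There is $\gamma\in(0,1]$ such that $\mathbb E\,T(v,u)\ge\gamma$ for every edge $u\to v$ of $G$. These entries are mutually independent, and independent of the entries on non-adjacent pairs.

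The entries on non-adjacent pairs are otherwise arbitrary. In particular, the guide need not indicate which pairs are adjacent.

**Theorem 3.** *Assume 1–3, with $\gamma$ fixed and known. There is a randomized polynomial-time rule for step (ii) with the following property. For all large $p$ and every DAG $G$, Or-Sweep performs at most $p^{5+o(1)}$ tests and returns a DAG equivalent to $G$ with probability at least $1-1/p$.*

The exponent $5$ does not depend on $\gamma$. With no guide, Theorem 2 shows that about $2^p/3$ tests are necessary. A guide that is wrong about $49\%$ of the edges thus removes the exponential barrier.

Braverman and Mossel (2008) sort approximately from noisy comparisons. Their model requires every pair to be informative, so their result does not apply here. Our proof finds tails by a screening step based on multiplicative weights in a skew-symmetric game (Freund and Schapire, 1999).

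### 4.5 Consistency for count data

A run with imperfect tests agrees with the exact run until its first error. If each test errs with probability at most $\alpha$, the algorithm of Theorem 1 therefore errs with probability at most $5\alpha(k+1)^4p^2\,\mathrm{part}(k)$.

For counts, consistent tests exist without any Poisson working model. For a law $P$ on $\mathbb N^p$, define
$$\Delta_P(a,b\mid S)=\sum_{x_a,x_b,x_S}\big|P(x_a,x_b,x_S)-P(x_a,x_S)P(x_b\mid x_S)\big| .$$
Split $2n$ independent observations into halves with empirical laws $P_1$ and $P_2$. Put $e_n=\|P_1-P_2\|_1+n^{-1/4}$, and accept independence when $\Delta_{P_1}(a,b\mid S)\le4e_n$.

**Proposition 2.** *Fix $p$ and any law on $\mathbb N^p$ satisfying Assumption 1. With these tests, the probability that Or-Sweep departs from its exact run tends to zero as $n\to\infty$.*

This covers every faithful Poisson DAG, whatever the signs of its weights. It also covers overdispersed and zero-inflated counts.

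## 5 Conclusions and remarks

We have measured the value of imperfect knowledge of the ordering. Up to polynomial factors, the cost of learning is the number of ways in which the guide allows a set of variables to be split into an earlier and a later part.

The bound $k$ is an input, and some promise of this kind is unavoidable. By Lemma B1 below, an algorithm that is correct for all DAGs makes exponentially many tests even when $G$ is the complete DAG that agrees with the guide.

Or-Sweep assumes that no variable is hidden, and step (i) conditions on many variables. Neither feature can be dropped, even with a correct ordering.

**Proposition 3.** *Suppose that a correct total order is given, and consider deterministic algorithms.*

*(a) If $2h$ variables may be hidden, determining the independence relations among $p$ observed variables can require $\binom{p-2}{h}-1$ tests.*

*(b) Let $p=h^2$, let in-degrees be at most $d\ge2$, and allow only conditioning sets of size at most $m$, where $d-1\le m<h$. Then learning $G$ can require $(\sqrt p/m)^{d-1}-1$ tests.*

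Our optimality statements concern the number of tests, and not the sample size that each test needs. We have not determined the exact power of $k$ in Theorem 1 or the best exponent in Theorem 3, and we report no simulations.

## Appendix

### A Removable nodes

**Proof of Proposition 1.** (a) Let $G'$ be the equivalent DAG obtained by reversing the edges out of $v$. In $G'$ the node $v$ is a sink, so its closed blanket consists of itself and its parents. Equivalent DAGs have the same blankets, so these parents are $F\setminus\{v\}$. Any two members of $A$ are then adjacent in $G'$, or have the common child $v$ in the conditioning set. Hence $A$ is full.

(b) Fix a topological ordering of $G$, and list $F$ from last to first as $z_1,z_2,\dots$. Let $b\ge0$ be the largest integer such that, for all $i\le b$, the node $z_i$ is a child of $v$ and has all of $F\setminus\{z_1,\dots,z_i\}$ as parents. Put
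$$B=\{z_1,\dots,z_b\},\qquad A=F\setminus B,\qquad z=z_{b+1}.$$
Then $B\subseteq ch(v)$ is a tail and $v\in A$. Let $W'$ be the ancestral set formed by $z$ and its predecessors. We have $A=F\cap W'$, and $z$ is a sink of $G[W']$. There are three cases.

*Case 1: $z$ is neither $v$ nor a child of $v$.* Since $z$ comes after $v$ and has no child in $W'$, it is not adjacent to $v$ in the moral graph of $G[W']$. All neighbours of $v$ in that graph therefore lie in $A\setminus\{v,z\}$. By (F3), $v\perp z\mid A\setminus\{v,z\}$. This is alternative 1.

*Case 2: $z$ is a child of $v$.* Then $pa(z)\subseteq F$, and hence $pa(z)\subseteq A$. By the maximality of $b$, some $a\in A\setminus\{z\}$ is not a parent of $z$. The neighbours of $z$ in the moral graph of $G[W']$ are its parents, so $z\perp a\mid A\setminus\{z,a\}$ for every such $a$. This is alternative 2.

*Case 3: $z=v$.* If some $a\in A\setminus\{v\}$ is not a parent of $v$, the argument of Case 2 gives alternative 1. Otherwise $pa(v)=A\setminus\{v\}$ and $ch(v)=B$. Parents of children of $v$ lie in $F$, so $pa(z_i)=F\setminus\{z_1,\dots,z_i\}$ exactly. The edge $v\to z_b$ is then covered. After it is reversed, $v\to z_{b-1}$ is covered, and so on down to $v\to z_1$. By (F2), $v$ is removable, contrary to the hypothesis. ∎

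**Lemma A1.** *Suppose that Or-Sweep deletes only nodes that are removable in the current graph $G[W]$, and deletes every sink of $G[W]$ that it visits. Then tests within $W$ always report the d-separations of $G[W]$, and the algorithm returns a DAG equivalent to $G$.*

*Proof.* When $v$ is deleted, Proposition 1(a) shows that $G[W]$ is equivalent to $G[W\setminus\{v\}]$ together with a sink $v$ having parents $\widehat{pa}(v)$. A sink plays no role in d-separations that do not mention it. This gives the first claim by induction.

Each sweep deletes at least the nodes that were sinks when it began, so $p$ sweeps suffice. By (F1), adding the same sink with the same parents to two equivalent DAGs preserves equivalence. Induction in the reverse order of deletion completes the proof. ∎

### B Proofs of Theorems 1 and 2

We first record a bijection that has also been used to count cuts in tournaments (Fomin and Pilipczuk, 2013). Let $F$ be totally ordered, and let $B\subseteq F$ have $j$ elements. For each $b\in B$, count the members of $F\setminus B$ that come after $b$. These counts form a partition of the number of inversions of $B$. This is a bijection between the $j$-subsets of $F$ and the partitions with at most $j$ parts, each at most $|F|-j$.

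Each node lies in at most $r$ inversions exactly when the partition fits in an $r\times r$ square. There are $\binom{2r}r$ such partitions, which gives the bounds stated after Theorem 2.

**Upper bound in Theorem 1.** We check the hypotheses of Lemma A1. If $v$ is a sink of $G[W]$, the other members of $F$ are its parents, so at most $k$ of them come after $v$. Shortcut (S1) does not apply, and $v$ is deleted by Proposition 1(a).

Now let $v$ be non-removable and not kept by (S1). At most $k$ children of $v$ come after it, and at most $k$ come before it. The tail $B$ of Proposition 1(b) thus has at most $2k$ elements. Its inversions are backward edges, so $B$ is listed.

It remains to see that (S2) finds an independence in $A=F\setminus B$. This is clear under alternative 1. It is also clear under alternative 2 if $z$ is among the last $k+1$ members of $A$. Otherwise those $k+1$ nodes all come after $z$. At most $k$ of them are parents of $z$, so one is a non-parent, and its pair with $z$ is tested. Hence $v$ is kept, and Lemma A1 applies.

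Next we bound the number of sweeps. At the start of a sweep, call $v$ *clean* if no directed path from $v$ in $G[W]$ uses a backward edge. The children of a clean node are clean and come after it in the guide. By induction along the sweep, each clean node is a sink when visited, and is deleted.

If $G[W]$ has no backward edge, all its nodes are clean. Otherwise, among the heads of backward edges, one that is last in a topological ordering is clean. Thus each sweep either empties $W$ or destroys a backward edge, and there are at most $k+1$ sweeps.

By the bijection, a list has at most $(2k+1)(k+1)\,\mathrm{part}(k)$ members. Each costs at most $(k+2)p$ tests, and step (i) costs fewer than $p$. A visit therefore costs at most $5(k+1)^3p\,\mathrm{part}(k)$ tests. There are at most $(k+1)p$ visits. ∎

**Upper bound in Theorem 2.** Every tail is admissible, because all edges across its split belong to $G$ and $\mathcal E$ is closed under subsets. By Proposition 1, a visited node is deleted exactly when it is removable, so Lemma A1 applies. There are at most $p^2$ visits, each costing at most $p-1+\nu\binom p2\le p^2\nu$ tests. ∎

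The lower bounds use complete graphs with one edge missing, as in Zhang et al. (2024) and Franquesa Monés et al. (2026). Extend the guide to a total order, fix $F\subseteq V$, and leave all nodes outside $F$ isolated. Let $G_0$ be the complete DAG on $F$ that follows this order.

Take $A\subseteq F$ with $|A|\ge2$. Let $a^*$ be its last element, and let $a\in A\setminus\{a^*\}$. Form the complete DAG on $F$ that puts $A$ before $F\setminus A$ and follows the order inside each part. Let $G(A,a)$ be this DAG without the edge $a\to a^*$. All its backward edges go from $A$ to $F\setminus A$.

**Lemma B1.** *Suppose that an algorithm succeeds with probability at least $2/3$ on $G_0$ and on $M$ of the DAGs $G(A,a)$. Then its expected number of tests on $G_0$ is at least $M/3$.*

*Proof.* In $G(A,a)$, the only non-adjacent pair in $F$ is $\{a,a^*\}$. Each other node of $A$ is a non-collider on a two-edge path between them, and each node of $F\setminus A$ is a collider on such a path. Also, $pa(a^*)=A\setminus\{a,a^*\}$. Hence $G(A,a)$ and $G_0$ differ exactly on the tests of this pair with $S\cap F=A\setminus\{a,a^*\}$. These sets of tests are disjoint for different $(A,a)$.

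Run the algorithm on $G_0$ and on $G(A,a)$ with the same random bits. The runs coincide unless a distinguishing test is made. The output is equivalent to $G_0$ with probability at least $2/3$ in the first run and at most $1/3$ in the second. So the run on $G_0$ makes a distinguishing test with probability at least $1/3$. Summing over the $M$ DAGs proves the claim. ∎

**Lower bound in Theorem 2.** Choose $F$ with $\nu$ admissible subsets $B$. All but at most $p+1$ of them leave $|F\setminus B|\ge2$. Each of these gives a DAG $G(F\setminus B,a)\in\mathcal G$. Since $G_0\in\mathcal G$, Lemma B1 applies with $M\ge\nu-p-1$. ∎

**Lower bound in Theorem 1.** Take $F=V$. There are at least $p/6$ integers $j$ with $k\le j\le p/3$. For each of them, the bijection gives $\mathrm{part}(k)$ sets $B$ of size $j$ with exactly $k$ inversions. For each $B$, there are at least $2p/3-1\ge p/2$ choices of $a$. All the resulting DAGs lie in $\mathcal G_k$, so Lemma B1 applies with $M\ge p^2\,\mathrm{part}(k)/12$. ∎

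### C Proof of Theorem 3

Throughout, $\gamma$ is fixed and $p$ is large. Put
$$L=\lceil64\gamma^{-2}\log p\rceil,\qquad t=\lceil2\sqrt L/\gamma\rceil,\qquad\rho=\frac1{8L},\qquad N=L^3 .$$
Then $4t\le\gamma L/2$ and $(N+1)^{2t}=p^{o(1)}$. Write $T(X,Y)=\sum_{x\in X,\,y\in Y}T(x,y)$.

A *screening* of a set $S$ works as follows. Give each node weight $1$, and mark it independently with probability $\rho$. Repeat the following step $N$ times, or until $S$ is exhausted.

> Draw a remaining node $u$ with probability proportional to its weight, and remove it. If $u$ is marked, multiply the weight of each remaining $x$ by $1+\gamma T(x,u)/4$.

The output $K$ is the set of unmarked nodes that were drawn.

**Lemma C1.** *Let $S$ be a non-random set.*

*(a) Let $z\in S$, and suppose that all but at most $h$ of the other nodes of $S$ are parents of $z$. Then $z$ fails to be drawn with probability at most $(p\,2^he^{-\rho\gamma^2N/8})^{1/2}$.*

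*(b) With probability at least $1-N^{2t}e^{-2L}$, we have $T(X,Y)>0$ for all $X,Y\subseteq K$ of size $t$ such that every node of $Y$ is a parent of every node of $X$.*

*Proof.* (a) We may assume $|S|>N$. Reveal each mark only when its node is drawn. Skew-symmetry gives $\sum_{x,u}w_xw_uT(x,u)=0$ for any weights. Hence, given $T$, the total remaining weight is a supermartingale. Let $I$ indicate that $z$ is never drawn, and let $w$ be its final weight. Then $\mathbb E[Iw]\le p$.

Now condition only on what the screening has seen. Suppose that $z$ remains and a parent $u$ of $z$ is drawn. The entry $T(z,u)$ has not yet been read, so it keeps its original law. Since $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le1/2$, the reciprocal weight of $z$ is multiplied in expectation by at most
$$1-\rho+\rho\,(1-\gamma^2/4+\gamma^2/8)\le e^{-\rho\gamma^2/8}.$$
If a non-parent is drawn, the factor is at most $4/3\le2e^{-\rho\gamma^2/8}$.

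Let $h_i$ count the non-parents drawn in the first $i$ steps. The quantity $w_z^{-1}e^{\rho\gamma^2i/8}2^{-h_i}$, set to zero once $z$ is drawn, is therefore a supermartingale. It follows that $\mathbb E[I/w]\le2^he^{-\rho\gamma^2N/8}$. The Cauchy–Schwarz inequality $(\mathbb EI)^2\le\mathbb E[Iw]\,\mathbb E[I/w]$ proves (a).

(b) The screening reads no entry between two nodes of $K$. Given its history, the entries on edges inside $K$ are still independent with mean at least $\gamma$. By Hoeffding's inequality, a given pair $X,Y$ fails with probability at most $e^{-\gamma^2t^2/2}\le e^{-2L}$. There are at most $N^{2t}$ pairs. ∎

Call $Z\subseteq K$ *stable* if $T(X,Y)>0$ for all $X\subseteq Z$ and $Y\subseteq K\setminus Z$ of size $t$. Two stable sets $Z,Z'$ of the same size satisfy
$$|Z\setminus Z'|=|Z'\setminus Z|<t. \tag{1}$$
Otherwise, $t$-subsets $X\subseteq Z\setminus Z'$ and $Y\subseteq Z'\setminus Z$ would give both $T(X,Y)>0$ and $T(Y,X)>0$. So there are at most $(N+1)^{2t}$ stable sets of each size.

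Let $\mathcal S(K)$ consist of the stable sets of size at most $2L$ that can be reached from the empty set by adding one node at a time, passing only through stable sets. This family has $p^{o(1)}$ members, and it can be computed in time $p^{o(1)}$.

**Lemma C2.** *From $F$ and $T$, one can compute in randomized polynomial time a list of at most $p^{1+o(1)}$ subsets of $F$ with the following property. For every non-random $F$ and every fixed tail $B$ of $F$, the list contains $B$ with probability at least $1-p^{-3}$.*

*Proof.* Set $U_0=\emptyset$. In round $i=0,\dots,p-1$, run $L$ screenings of $F\setminus U_i$ with independent random bits. For each output $K$, do the following.

1. Add $U_i\cup Z$ to the list for every $Z\in\mathcal S(K)$.
2. If $\mathcal S(K)$ contains sets $Z_1,Z_2$ of sizes $(i+1)L-|U_i|$ and $(i+2)L-|U_i|$, choose one such pair. Cast a vote for each $x\in F$ with $T(\{x\},Z_2\setminus Z_1)>0$.

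Let $U_{i+1}$ be the set of nodes with more than $L/2$ votes in round $i$. The bounds on size and time are immediate.

Let $z_1,\dots,z_b$ list the tail $B$. Write
$$B_j=\{z_1,\dots,z_{\min(j,b)}\},\qquad D_i=B_{(i+1)L}\setminus B_{iL},$$
and let $\mathcal U_i$ be the family of the at most $2^L$ sets $U$ with $B_{iL}\subseteq U\subseteq B_{(i+1)L}$. Consider three events.

*Event 1.* For every round $i$, each of its $L$ strings of random bits, and every $U\in\mathcal U_i$, the screening of $F\setminus U$ draws all of $B_{(i+2)L}\setminus U$ and satisfies the conclusion of Lemma C1(b).

Each node of $B_{(i+2)L}\setminus U$ has at most $2L$ non-parents in $F\setminus U$. Also, $\rho\gamma^2N/8\ge L\log p$. By Lemma C1, Event 1 fails with probability at most
$$pL\,2^L\Big\{2L\,\big(4^Lp^{1-L}\big)^{1/2}+N^{2t}e^{-2L}\Big\}\le e^{-L}.$$

*Event 2.* In every round $i$, more than half of the screenings mark no node of $D_i\cup D_{i+1}$. Call these screenings *good*.

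Given the earlier rounds, the screenings are good independently, each with probability at least $1-2L\rho=3/4$. So Event 2 fails with probability at most $pe^{-L/8}\le p^{-7}$.

*Event 3.* Whenever $|D_i|=L$, we have $T(\{x\},D_i)\ge\gamma L/2$ for all $x\in B_{iL}$, and $T(\{x\},D_i)\le-\gamma L/2$ for all $x\in F\setminus B_{(i+1)L}$.

All pairs in these sums are true edges. By Hoeffding's inequality, Event 3 fails with probability at most $p^2e^{-\gamma^2L/8}\le p^{-6}$.

The three events hold together with probability at least $1-p^{-3}$. Assume that they do. We show by induction that $U_i\in\mathcal U_i$ until $B$ is listed. This is true for $i=0$.

Suppose $U_i\in\mathcal U_i$, and take a good screening of round $i$. Its output $K$ contains $B_{(i+2)L}\setminus U_i$. Every node of $F\setminus B_j$ is a parent of every node of $B_j$. By Event 1, the sets $B_j\setminus U_i$ with $j\le(i+2)L$ are therefore stable. They grow by at most one node at a time, so they belong to $\mathcal S(K)$. If $b\le(i+2)L$, then $B$ is listed in this round.

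Otherwise $B_{(i+1)L}\setminus U_i$ and $B_{(i+2)L}\setminus U_i$ have the sizes required in step 2. By (1), the chosen $Z_1$ and $Z_2$ each differ from these sets in fewer than $2t$ nodes. Thus $Z_2\setminus Z_1$ differs from $D_{i+1}$ in fewer than $4t\le\gamma L/2$ nodes.

By Event 3, this screening votes for all of $B_{(i+1)L}$ and for nothing outside $B_{(i+2)L}$. By Event 2, such screenings form a majority, so $U_{i+1}\in\mathcal U_{i+1}$. Since $b\le p$, the set $B$ is eventually listed. ∎

**Proof of Theorem 3.** In step (ii), use the list of Lemma C2 with fresh random bits at each visit, discarding the sets that contain $v$. There are at most $p^2$ visits, each with at most $p^{1+o(1)}$ sets and $p^2$ tests per set. This gives the bound $p^{5+o(1)}$.

Consider the ideal run, in which a visited node is deleted exactly when it is removable. Its visits and its sets $F$ depend only on $G$, and not on $T$. At each of its visits to a non-removable node, fix a tail as in Proposition 1(b). By Lemma C2 and a union bound, all these tails appear in the corresponding lists with probability at least $1-1/p$.

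On that event, Proposition 1 shows, visit by visit, that the actual run equals the ideal run. Lemma A1 completes the proof. ∎

### D Proofs of Propositions 2 and 3

**Proof of Proposition 2.** Let $P$ be the true law. Jensen's inequality gives $\mathbb E\|P_1-P\|_1\le\mathbb E\|P_1-P_2\|_1$. Both norms have variance $O(1/n)$ by the Efron–Stein inequality. Hence $\|P_1-P\|_1\le e_n$ with probability tending to one. Also, $e_n\to0$ in probability, by the law of large numbers and Scheffé's lemma.

Let $\varepsilon=\|P_1-P\|_1$, and choose conditional laws arbitrarily where they are undefined. Then
$$\sum_{x_b,x_S}P(x_S)\,\big|P(x_b\mid x_S)-P_1(x_b\mid x_S)\big|\le2\varepsilon .$$
So the product laws in the definitions of $\Delta_P$ and $\Delta_{P_1}$ differ by at most $3\varepsilon$ in $\ell_1$, and $|\Delta_{P_1}-\Delta_P|\le4\varepsilon$. There are finitely many tests, and $\Delta_P=0$ exactly under independence. Therefore all tests are correct with probability tending to one. ∎

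**Proof of Proposition 3.** (a) Order the observed nodes as $c_1,\dots,c_{p-2},u,v$, and choose a set $C$ of $h$ indices. For $i\notin C$, let $c_i$ be a parent of $u$ and of $v$. For $i\in C$, add one hidden parent of $c_i$ and $u$, and another hidden parent of $c_i$ and $v$.

Each $c_i$ is always dependent on $u$ and on $v$. Moreover, $c_i\perp c_j\mid S$ exactly when $S$ contains neither $u$ nor $v$. These answers do not depend on $C$. Finally, $u\perp v\mid S$ exactly when $S=\{c_i:i\notin C\}$. Each negative answer to such a test excludes at most one value of $C$, which gives the bound.

(b) Take $h$ roots, and give each pair of roots its own common child. Make these children the leaves of a binary tree whose edges point towards a node $f$. Add a last node $y$, whose parents are $f$ and an unknown set $U$ of $d-1$ roots. This DAG has $h^2$ nodes.

Tests that do not mention $y$ do not depend on $U$. For all other tests, (F3) refers to the moral graph of the whole DAG, in which the roots form a clique. If $U\not\subseteq S$, the components of this graph after deleting $S$ do not depend on $U$.

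Answer every test as if $U\not\subseteq S$. Each answer then excludes at most $\binom m{d-1}$ of the $\binom h{d-1}$ values of $U$. The bound follows from $\binom h{d-1}/\binom m{d-1}\ge(h/m)^{d-1}$. ∎
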